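\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round, comma]{natbib}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\FF}{{\mathcal{F}}}
\newcommand{\EE}{{\mathcal{E}}}
\newcommand{\bsa}{\boldsymbol a}
\newcommand{\bsb}{\boldsymbol b}
\newcommand{\bsc}{\boldsymbol c}
\newcommand{\bsu}{\boldsymbol u}
\newcommand{\bsv}{\boldsymbol v}
\newcommand{\bsx}{\boldsymbol x}
\newcommand{\bsy}{\boldsymbol y}
\newcommand{\bsz}{\boldsymbol z}
\newcommand{\bsX}{\boldsymbol X}
\newcommand{\bsY}{\boldsymbol Y}
\newcommand{\bsone}{\boldsymbol 1}
\newcommand{\bszero}{\boldsymbol 0}
\newcommand{\bsmu}{\boldsymbol \mu}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
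\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A sharp reverse energy inequality for equal marginals and the discrimination ability of the energy score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how strongly the energy distance and the energy score can react to a wrong copula when the marginals are correct but otherwise arbitrary. Let $0<\beta<2$, let $\bsX,\bsY$ be independent random vectors in $\R^d$ with the same univariate marginals and finite moments of order $\beta$, and let $\tilde\bsX,\tilde\bsY$ be independent copies. We prove that
$$
2^{\beta/2}\,\E\|\bsX-\bsY\|_2^\beta\le \E\|\bsX-\tilde\bsX\|_2^\beta+\E\|\bsY-\tilde\bsY\|_2^\beta .
$$
The constant is optimal for every $d\ge2$, and we find all cases of equality. The remaining statements concern the usual energy score, $\beta=1$. In dimension $d\ge 2$, the worst relative increase of the expected score due to a wrong copula is $(1-1/\sqrt2)\sqrt d$, up to an additive error of at most $\sqrt2-1$. The increase is at most $2\sqrt2-2$ if the forecast does not overstate the multivariate Gini mean difference, and at most $\pi/\sqrt2-2$ if forecast and truth are multivariate normal. Both values are attained. Finally, the energy score of any forecast with finite mean is at least $1/\sqrt3$ times the Euclidean norm of the vector of its marginal scores, and no larger constant works in all dimensions.
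\end{abstract}
\textbf{Keywords}: dependence uncertainty bounds, energy distance, energy score, Gini mean difference, continuous ranked probability score.

\section{Introduction}

The \textit{energy score} of \cite{gneiting2007} is a standard criterion for comparing multivariate probabilistic forecasts. The expected penalty that it assigns to a wrong forecast is half the \textit{energy distance} between forecast and truth, a quantity surveyed in \cite{szekely2017}. Since marginal distributions can be checked with univariate scores, the main reason for using a multivariate score is to check the dependence structure. One would therefore like to know how large the penalty can be when only the copula is wrong.

\cite{pinson2013} raised this question for multivariate normal distributions. They measured the penalty by the relative increase of the expected score and found it to be small, even when a perfectly correlated vector is forecast as independent. This finding was one motivation for the variogram score of \cite{scheuerer2015}. The discrimination ability of the energy score has since been examined, with differing conclusions, by \cite{ziel2019}, \cite{alexander2021}, \cite{stock2022} and \cite{marcotte2023}, among others.

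Our starting point is the paper of \cite{bernard2020}, who treated the question as a problem of \textit{dependence uncertainty bounds}. Write $S(F,G)$ for the expected distance between independent samples of $F$ and $G$. They bound $S(F,G)$ from below by a comonotonicity argument and from above by Jensen's inequality, and they maximize $S(C,C)$ over copulas $C$ in dimensions two and three. Related extremal problems are considered by \cite{bernard2022} and \cite{wang2025}, and for the Wasserstein distance by \cite{ansari2026} and \cite{schrott2026}. For uniform marginals the bounds of Bernard and M\"uller are close to each other. For general marginals their ratio can be arbitrarily large, and so they leave open whether low sensitivity is a property of the energy score or of the particular marginals that have been examined.

We answer this question for arbitrary marginals with finite mean. Nonnegativity of the energy distance means that $S(F,F)+S(G,G)\le 2S(F,G)$. Our main result is that this inequality can be reversed whenever $F$ and $G$ have the same marginals:
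\begin{equation}\label{intro}
\sqrt2\,S(F,G)\le S(F,F)+S(G,G).
\end{equation}
The constant is optimal in every dimension $d\ge2$, and we obtain the optimal constant for every power $\beta\in(0,2)$ of the distance. The proof rests on a univariate inequality, which allows us to replace a sample of $G$ by a second sample of $F$ although the two copulas are unrelated.

The consequences for forecasting are not symmetric in forecast and truth. If a forecast $F$ has the marginals of the true distribution $G$ and $S(F,F)\le S(G,G)$, then its expected score exceeds the optimal one by less than $83\%$, in every dimension. Without the second condition the worst relative loss is $(1-1/\sqrt2)\sqrt d+O(1)$, so no dimension-free bound exists. If $F$ and $G$ are multivariate normal with the same marginals, which is the setting of Pinson and Tastu, the exact worst case is $\pi/\sqrt2-2\approx 22.1\%$. Bernard and M\"uller also ask how small the score of a single observation can be for given marginals. We give a lower bound in terms of the marginal scores, with the best constant that is valid for all marginals and dimensions.

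Two other lines of work are close in spirit. \cite{naor2019} study moment inequalities for distances of independent vectors in Banach spaces, including upper bounds for $S(F,F)+S(G,G)$ in terms of $S(F,G)$. This is the direction opposite to \eqref{intro} and involves no marginal constraint. \cite{gravin2025} show that the coordinatewise median minimizes $\bsy\mapsto\E\|\bsX-\bsy\|_2$ up to a sharp dimension-free factor. As in our results, marginal information there controls a Euclidean quantity uniformly in the dimension.

Section \ref{S1} fixes the notation and states the problem. The reverse inequality is proved in Section \ref{S2}. Section \ref{S3} contains the results on the energy score, and Section \ref{S4} lists some questions that we do not settle.

\section{Energy score and Gini mean difference\label{S1}}

We follow the notation of \cite{bernard2020} and identify distributions with their distribution functions. Throughout, $\beta\in(0,2)$ and all distributions have finite moments of order $\beta$. The random vectors $\bsX,\tilde\bsX\sim F$ and $\bsY,\tilde\bsY\sim G$ take values in $\R^d$ and are independent. We write $\|\bsx\|_p=(\sum_i|x_i|^p)^{1/p}$ and $\bsone=(1,\ldots,1)$.

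\begin{definition}
Let $S_\beta(F,G)=\E\|\bsX-\bsY\|_2^\beta$. The \textit{generalized energy distance} is
$$
\EE_\beta(F,G)=2S_\beta(F,G)-S_\beta(F,F)-S_\beta(G,G),
$$
and the \textit{generalized energy score} of the forecast $F$ for the observation $\bsy$ is
$$
ES_\beta(F,\bsy)=\E\|\bsX-\bsy\|_2^\beta-\frac12S_\beta(F,F).
$$
The index $\beta$ is omitted if $\beta=1$.
\end{definition}

The number $S(F,F)$ is the \textit{multivariate Gini mean difference}, see \cite{koshevoy1997}. For a univariate distribution $H$ we write $M_\beta(H)=S_\beta(H,H)$. The univariate score $ES(H,y)$ is the \textit{continuous ranked probability score} (CRPS).

If the true distribution is $G$, the forecast $F$ has expected score $ES_\beta(F,G)=\E\, ES_\beta(F,\bsY)$. Following \cite{pinson2013}, we compare it with the expected score of the correct forecast.

\begin{definition}
If $G$ is not a point mass, the \textit{relative loss} of the forecast $F$ is
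$$
\Delta_\beta(F,G)=\frac{ES_\beta(F,G)-ES_\beta(G,G)}{ES_\beta(G,G)}=\frac{\EE_\beta(F,G)}{S_\beta(G,G)}.
$$
\end{definition}

\subsection{Dependence Uncertainty Bounds}

Let $\FF=\FF(F_1,\ldots,F_d)$ be the Fr\'echet class of distributions on $\R^d$ with marginals $F_1,\ldots,F_d$, and let $F^+$ be its comonotone element. We look for bounds on $\EE_\beta(F,G)$ and $\Delta_\beta(F,G)$ for $F,G\in\FF$ that hold whatever the marginals are.

For $F_1=\ldots=F_d$ and $\beta=1$, the bounds of \cite{bernard2020} read
\begin{equation}\label{BM}
\sqrt d\,M(F_1)=S(F^+,F^+)\le S(F,G)\le\sqrt{2d\var(X_1)},\qquad F,G\in\FF.
\end{equation}
Their ratio is $\sqrt{3/2}$ for uniform marginals, but it is unbounded over all marginals. The next example shows that the Gini mean difference can indeed vary by a large factor within one Fr\'echet class. A proof of \eqref{intro} therefore cannot bound the three terms separately.

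\begin{example}\label{ex-rare}
Let $d\ge2$. Let $F$ be uniform on the $d$ standard unit vectors, and let $G$ put mass $1/d$ on $\bsone$ and the remaining mass on $\bszero$. Thus the forecast says that exactly one of $d$ rare events occurs, whereas in truth they occur together or not at all. All marginals are Bernoulli distributions with parameter $1/d$, and
\begin{gather*}
S_\beta(F,F)=2^{\beta/2}\,\frac{d-1}d,\qquad S_\beta(G,G)=2d^{\beta/2}\,\frac{d-1}{d^2},\\
S_\beta(F,G)=\frac{d-1}d+\frac{(d-1)^{\beta/2}}d .
\end{gather*}
As $d\to\infty$, these numbers tend to $2^{\beta/2}$, $0$ and $1$, respectively.
\end{example}

\section{Dependence uncertainty bounds for $S_\beta$ and $\EE_\beta$\label{S2}}

In this section we put $p=2/\beta>1$. Then $\|\bsx-\bsy\|_2^\beta$ is the $\ell^p$ norm of the vector with components $|x_i-y_i|^\beta$. The plan is to divide each component into a share charged to $\bsx$ and a share charged to $\bsy$, and then to bound the shares charged to $\bsX$ by $S_\beta(F,F)$ alone.

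\subsection{A univariate inequality}

Define $\chi:\R\to[0,1]$ by
$$
\chi(s)=\begin{cases}0,& s\le0,\\ 3s^2-2s^3,&0\le s\le1,\\ 1,&s\ge1.\end{cases}
$$
This function is nondecreasing and satisfies $\chi(s)+\chi(1-s)=1$. It is chosen to make the following lemma true. The last step of the proof is modelled on the classical argument for the embedding of the Lorentz space $L^{p,1}$ in $L^p$.

\begin{lemma}\label{lem-onesided}
Let $\nu$ be a finite measure on $(0,\infty)$ and let $h(r)=\int\chi(t/r)\,\nu(dt)$ for $r>0$. Then
$$
\left(\int r^2h(r)^p\,\nu(dr)\right)^{1/p}\le\int\left(r^2h(r)\right)^{1/p}\nu(dr).
$$
\end{lemma}

\begin{proof}
We may assume $\nu\ne0$. Then $h$ is positive, bounded and nonincreasing. Put
$$
f(r)=r^2h(r)^p,\qquad g(r)=\left(r^2h(r)\right)^{1/p},\qquad \tau(r)=\int\min(t/r,1)^3\,\nu(dt),
$$
and note that $f(0+)=g(0+)=0$. For fixed $t$, the function $r\mapsto r^2\chi(t/r)$ equals $r^2$ for $r\le t$ and $3t^2-2t^3/r$ for $r\ge t$. It has the continuous derivative $2r\min(t/r,1)^3$. By dominated convergence, $h$ is continuously differentiable and $(r^2h)'=2r\tau$. Hence
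$$
r^2h'=2r(\tau-h)\qquad\mbox{and}\qquad p\,g^{p-1}g'=2r\tau .
$$
In particular $g'\ge0$. Convexity of $s\mapsto s^p$ now gives
\begin{equation}\label{fprime}
f'=2r\left(h^p+p\,h^{p-1}(\tau-h)\right)\le 2r\tau^p=p\,(g\tau)^{p-1}g'.
\end{equation}

Let $\bar\nu(s)=\nu((s,\infty))$ and
$$
A(r)=\int g(\min(t,r))\,\nu(dt)=\int_0^rg'(s)\,\bar\nu(s)\,ds.
$$
Since $h$ is nonincreasing and $2/p<3$, we have $g(t)\ge(t/r)^{2/p}g(r)\ge(t/r)^3g(r)$ for $t\le r$. Therefore $A(r)\ge g(r)\tau(r)$, and \eqref{fprime} yields $f(t)\le\int_0^tp\,A(s)^{p-1}g'(s)\,ds$. Integrating with respect to $\nu$, we obtain
$$
\int f\,d\nu\le\int_0^\infty p\,A(s)^{p-1}g'(s)\,\bar\nu(s)\,ds=\lim_{r\to\infty}A(r)^p=\left(\int g\,d\nu\right)^p .
$$
\end{proof}

\begin{definition}\label{def-ab}
For a univariate distribution $H$ let
$$
w(x,y)=\int\chi\left(\frac{x-z}{x-y}\right)H(dz)\quad\mbox{for }x\ne y,\qquad w(x,x)=\frac12,
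$$
and
$$
a(x,y)=|x-y|^\beta\,w(x,y)^{1/p},\qquad b(x,y)=|x-y|^\beta\,w(x,y).
$$
\end{definition}

If $H$ is concentrated on two distinct points $x$ and $y$, then $w(x,y)=H(\{y\})$, so the rarer value receives the larger share. In general, the symmetry of $\chi$ gives $w(x,y)+w(y,x)=1$, and thus
\begin{equation}\label{split}
b(x,y)+b(y,x)=|x-y|^\beta,\qquad a(x,y)^p+a(y,x)^p=|x-y|^2 .
\end{equation}

\begin{lemma}\label{lem-ab}
For every $x\in\R$,
$$
\left(\int b(x,y)^p\,H(dy)\right)^{1/p}\le\int a(x,y)\,H(dy)<\infty .
$$
The first inequality is strict if $H$ charges both $(-\infty,x)$ and $(x,\infty)$.
\end{lemma}

\begin{proof}
Finiteness follows from $a(x,y)\le|x-y|^\beta$. Let $I$ be one of the two open half-lines with endpoint $x$, and let $\nu$ be the image of the restriction of $H$ to $I$ under $z\mapsto|x-z|$. For $y\in I$, points $z\notin I$ do not contribute to $w(x,y)$. Hence $w(x,y)=h(|x-y|)$, with $h$ as in Lemma \ref{lem-onesided}. That lemma gives
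$$
N_I:=\left(\int_Ib(x,y)^p\,H(dy)\right)^{1/p}\le\int_Ia(x,y)\,H(dy).
$$
Let $J$ be the other half-line. As $a(x,x)=b(x,x)=0$, the claim follows from $(N_I^p+N_J^p)^{1/p}\le N_I+N_J$. If $H$ charges both half-lines, then $N_I,N_J>0$ and this inequality is strict.
\end{proof}

\subsection{Upper bound on $S_\beta(F,G)$}

Fix a Fr\'echet class $\FF$, and let $a_i,b_i$ be the functions of Definition \ref{def-ab} for $H=F_i$. We write $\bsa(\bsx,\bsy)$ and $\bsb(\bsx,\bsy)$ for the vectors with components $a_i(x_i,y_i)$ and $b_i(x_i,y_i)$. For $F,G\in\FF$ we put
$$
B(F,G)=\E\|\bsb(\bsX,\bsY)\|_p .
$$

\begin{proposition}\label{prop-B}
For all $F,G\in\FF$,
\begin{align}
S_\beta(F,G)&\le B(F,G)+B(G,F),\label{B1}\\
B(F,G)&\le2^{-\beta/2}S_\beta(F,F),\label{B2}\\
B(F,G)&\le\frac12\sum_{i=1}^dM_\beta(F_i).\label{B3}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{split} we have $\|\bsx-\bsy\|_2^\beta=\|\bsb(\bsx,\bsy)+\bsb(\bsy,\bsx)\|_p$. The triangle inequality gives \eqref{B1}.

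For every fixed $\bsx\in\R^d$,
\begin{equation}\label{chain}
\E\|\bsb(\bsx,\bsY)\|_p\le\left(\sum_{i=1}^d\E\left[b_i(x_i,Y_i)^p\right]\right)^{1/p}\le\big\|\E\,\bsa(\bsx,\tilde\bsX)\big\|_p\le\E\|\bsa(\bsx,\tilde\bsX)\|_p .
\end{equation}
The first step is Jensen's inequality for the concave function $s\mapsto s^{1/p}$, and the last step is Jensen's inequality for the norm. The middle step is Lemma \ref{lem-ab}, which applies because $Y_i$ and $\tilde X_i$ both have distribution $F_i$. Next, the inequality between power means and \eqref{split} give
\begin{equation}\label{means}
\frac{\|\bsa(\bsx,\tilde\bsx)\|_p+\|\bsa(\tilde\bsx,\bsx)\|_p}2\le\left(\frac{\|\bsx-\tilde\bsx\|_2^2}2\right)^{1/p}=2^{-\beta/2}\|\bsx-\tilde\bsx\|_2^\beta .
\end{equation}
We integrate \eqref{chain} with respect to $F(d\bsx)$. Since $(\bsX,\tilde\bsX)$ is exchangeable, \eqref{means} then yields \eqref{B2}.

Finally, each pair $(X_i,Y_i)$ is exchangeable, so $\E\,b_i(X_i,Y_i)=M_\beta(F_i)/2$ by \eqref{split}. Thus \eqref{B3} follows from $\|\cdot\|_p\le\|\cdot\|_1$.
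\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $\beta\in(0,2)$, and let $F$ and $G$ be distributions on $\R^d$ with the same marginals and finite moments of order $\beta$. Then
\begin{equation}\label{main}
2^{\beta/2}\,S_\beta(F,G)\le S_\beta(F,F)+S_\beta(G,G).
\end{equation}
Equality holds if and only if $F$ is uniform on $\{\bsmu-\bsu,\bsmu+\bsu\}$ and $G$ is uniform on $\{\bsmu-\bsv,\bsmu+\bsv\}$ for some $\bsmu,\bsu,\bsv\in\R^d$ with $|u_i|=|v_i|$ for all $i$ and $\langle\bsu,\bsv\rangle=0$. In particular, the constant $2^{\beta/2}$ is optimal for every $d\ge2$.
\end{theorem}

\begin{proof}
Inequality \eqref{main} follows from \eqref{B1} and from \eqref{B2} applied to $(F,G)$ and to $(G,F)$.

Suppose that equality holds. If all marginals are point masses, we can take $\bsu=\bsv=\bszero$. Otherwise we delete the constant coordinates, which affects none of the quantities involved. Equality holds in \eqref{B2}. Hence it holds throughout \eqref{chain} for $F$-almost every $\bsx$, and in \eqref{means} for $F\otimes F$-almost every $(\bsx,\tilde\bsx)$.

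By the strict case of Lemma \ref{lem-ab}, $F_i$-almost every point is the smallest or the largest point of the support of $F_i$. So each $F_i$ is a two-point distribution, and $F$ has finite support. Let $\bsx$ be an atom of $F$. All components of $\E\,\bsa(\bsx,\tilde\bsX)$ are positive. The $\ell^p$ norm is strictly convex, so equality in the last step of \eqref{chain} forces $\bsa(\bsx,\tilde\bsx)$ to be a multiple of this vector for every atom $\tilde\bsx$. Moreover, $a_i(x_i,\tilde x_i)>0$ exactly when $x_i\ne\tilde x_i$. Thus an atom $\tilde\bsx\ne\bsx$ differs from $\bsx$ in every coordinate, and $F$ has exactly two atoms. If $q$ is the mass of $\bsx$, then
$$
\|\bsa(\bsx,\tilde\bsx)\|_p^p=(1-q)\|\bsx-\tilde\bsx\|_2^2,\qquad\|\bsa(\tilde\bsx,\bsx)\|_p^p=q\|\bsx-\tilde\bsx\|_2^2,
$$
and equality in \eqref{means} gives $q=1/2$.

The same argument applies to $G$. As the marginals agree, $F$ and $G$ are uniform on $\{\bsmu\pm\bsu\}$ and $\{\bsmu\pm\bsv\}$ with $|u_i|=|v_i|$. For any such pair with $\bsu\neq\bszero$ put $\rho=\langle\bsu,\bsv\rangle/\|\bsu\|_2^2$. The right side of \eqref{main} is $(2\|\bsu\|_2)^\beta$, and the left side is
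$$
(2\|\bsu\|_2)^\beta\ \frac{(1+\rho)^{\beta/2}+(1-\rho)^{\beta/2}}2 .
$$
By strict concavity they agree if and only if $\rho=0$. For $d\ge2$, an example is given by $\bsu=(\sqrt{d-1},1,\ldots,1)$ and $\bsv=(-\sqrt{d-1},1,\ldots,1)$.
\end{proof}

For $d=2$, the extremal pair consists of the comonotone and the countermonotone coupling of two fair coins. In the quite different Example \ref{ex-rare}, inequality \eqref{main} becomes an equality in the limit $d\to\infty$.

\subsection{Upper bound on $\EE_\beta(F,G)$}

\begin{corollary}\label{cor-energy}
For all $F,G\in\FF$,
$$
\EE_\beta(F,G)\le\left(2-2^{\beta/2}\right)S_\beta(F,G)\le\left(2-2^{\beta/2}\right)\left(2\sum_{i=1}^d\var(X_i)\right)^{\beta/2},
$$
where the second inequality assumes finite variances. Both are equalities for the extremal pairs of Theorem \ref{thm-main}.
\end{corollary}

\begin{proof}
The first inequality restates \eqref{main}. The second is Jensen's inequality, as in \cite{bernard2020}. It is an equality for the extremal pairs because $\|\bsX-\bsY\|_2$ is then constant.
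\end{proof}

The normalized energy distance $\EE(F,G)/(2S(F,G))$, see \cite{rizzo2016}, takes values in $[0,1]$. By Corollary \ref{cor-energy}, the largest value that a difference in dependence alone can produce is $1-1/\sqrt2\approx0.293$.

\begin{remark}
Equal means and variances do not suffice for \eqref{intro}. Let $F$ be a centered Bernoulli distribution with parameter $\varepsilon\le1/2$, and let $G$ be its reflection. Then $S(F,G)=4\varepsilon(1-\varepsilon)^2$ and $S(F,F)+S(G,G)=4\varepsilon(1-\varepsilon)$, and the ratio tends to $1$ as $\varepsilon\to0$.

On the other hand, \eqref{intro} is stable under small errors in the marginals. Let $F$ and $G$ have arbitrary marginals with finite variances, and put $\omega^2=\sum_i\int_0^1(F_i^{-1}(u)-G_i^{-1}(u))^2\,du$. Write $Y_i=G_i^{-1}(U_i)$ with uniform $U_i$. Replacing each $Y_i$ by $F_i^{-1}(U_i)$ moves $\bsY$ by at most $\omega$ in expectation. Applying \eqref{intro} to the new vector gives
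$$
\sqrt2\,S(F,G)\le S(F,F)+S(G,G)+(2+\sqrt2)\,\omega .
$$
\end{remark}

\section{Bounds on the Energy Score\label{S3}}

We first bound the relative loss, for arbitrary marginals and then for normal distributions. After that we turn to the score of a single observation.

\subsection{Bounds on $\Delta_\beta(F,G)$}

Let $\kappa_\beta=2^{1-\beta/2}-1$, so that $\kappa_1=\sqrt2-1$. By Theorem \ref{thm-main}, a wrong copula can cause a large relative loss only if it makes the forecast too dispersed.

\begin{corollary}\label{cor-loss}
Let $F,G\in\FF$, where $G$ is not a point mass. Then
$$
\Delta_\beta(F,G)\le\kappa_\beta\left(1+\frac{S_\beta(F,F)}{S_\beta(G,G)}\right).
$$
In particular, $S_\beta(F,F)\le S_\beta(G,G)$ implies $\Delta_\beta(F,G)\le2\kappa_\beta$. For every $d\ge2$ this bound is attained for suitable marginals.
\end{corollary}

\begin{proof}
Inequality \eqref{main} is equivalent to $\EE_\beta(F,G)\le\kappa_\beta(S_\beta(F,F)+S_\beta(G,G))$, and the extremal pairs satisfy $S_\beta(F,F)=S_\beta(G,G)$.
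\end{proof}

For instance, if $F_1=\ldots=F_d$, then by \eqref{BM} the comonotone forecast satisfies $\Delta(F^+,G)\le2\sqrt2-2$, whatever the true copula is. We now drop the condition on the dispersion.

\begin{theorem}\label{thm-loss}
Let $d\ge2$ and $\beta\in(0,2)$. Let $\Delta_\beta^*(d)$ be the supremum of $\Delta_\beta(F,G)$ over all $F,G$ on $\R^d$ with the same marginals and finite moments of order $\beta$, where $G$ is not a point mass. Then
$$
\left(\frac d{d-1}\right)^{1-\beta/2}-1\ \le\ \Delta_\beta^*(d)-\kappa_\beta\left(\frac d2\right)^{1-\beta/2}\ \le\ \kappa_\beta .
$$
The two bounds coincide for $d=2$. For $\beta=1$ we get in particular
$$
\left(1-\frac1{\sqrt2}\right)\sqrt d<\Delta^*(d)\le\left(1-\frac1{\sqrt2}\right)\sqrt d+\sqrt2-1 .
$$
\end{theorem}

\begin{proof}
From \eqref{B1} and \eqref{B2} we obtain
\begin{align*}
\EE_\beta(F,G)&\le\big(2B(F,G)-S_\beta(F,F)\big)+\big(2B(G,F)-S_\beta(G,G)\big)\\
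&\le\left(2-2^{\beta/2}\right)B(F,G)+\kappa_\beta\,S_\beta(G,G).
\end{align*}
By \eqref{B3} and H\"older's inequality,
$$
2B(F,G)\le\E\sum_{i=1}^d|Y_i-\tilde Y_i|^\beta\le d^{1-\beta/2}S_\beta(G,G).
$$
The upper bound follows, since $(1-2^{\beta/2-1})\,d^{1-\beta/2}=\kappa_\beta(d/2)^{1-\beta/2}$. The lower bound is the value for the pair in Example \ref{ex-rare}, for which
$$
\Delta_\beta(F,G)=\left(1-2^{\beta/2-1}\right)d^{1-\beta/2}+\left(\frac d{d-1}\right)^{1-\beta/2}-1 .
$$
\end{proof}

The growth with $d$ is not due to discreteness. Convolving $F$ and $G$ with the same normal distribution of small variance keeps their marginals equal and changes $\Delta_\beta(F,G)$ arbitrarily little.

\subsection{Upper bound on $\Delta(F,G)$ for normal distributions}

From now on $\beta=1$. Within the normal family the relative loss is bounded uniformly in the dimension, and we can determine the worst case exactly. Singular covariance matrices are allowed.

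\begin{theorem}\label{thm-normal}
Let $F=N(\bsmu,\Sigma_1)$ and $G=N(\bsmu,\Sigma_2)$, where $\Sigma_1$ and $\Sigma_2$ have the same positive trace. Then
$$
\Delta(F,G)\le\frac\pi{\sqrt2}-2\approx0.2214,
$$
with equality if and only if both matrices have rank one and $\Sigma_1\Sigma_2=0$. For every $d\ge2$, equality occurs for a pair with the same marginals.
\end{theorem}

\begin{proof}
By scaling we may assume that both traces equal one. For $t>0$ put
$$
L_j(t)=\det(I+t\Sigma_j)^{-1/2},\qquad L(t)=(1+t)^{-1/2},\qquad D_j=L-L_j .
$$
Expanding in the eigenvalues gives $\det(I+t\Sigma_j)=1+t+z_j(t)$, where $z_j$ is a polynomial with nonnegative coefficients and no terms of degree less than two. Hence $D_j\ge0$, and $D_j(t)=O(t^2)$ as $t\to0$. Moreover $z_j(1)\le e-2<1$, and $z_j=0$ exactly when $\Sigma_j$ has rank one.

The identity $\sqrt{2\pi u}=\int_0^\infty(1-e^{-tu/2})\,t^{-3/2}dt$ shows that the expected norm of an $N(\bszero,\Sigma)$ vector is
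$$
\frac1{\sqrt{2\pi}}\int_0^\infty\left(1-\det(I+t\Sigma)^{-1/2}\right)t^{-3/2}\,dt .
$$
Since $L_2\le L$, the number $S(G,G)$ is at least its value $2/\sqrt\pi$ in the case of rank one. We also use the standard inequality $\det(I+P+Q)\le\det(I+P)\det(I+Q)$ for positive semidefinite $P,Q$. Together with $L_1L_2\ge L^2-L(D_1+D_2)$ it gives
\begin{align}
\sqrt{2\pi}\,\EE(F,G)&\le\int_0^\infty\big(L_1(2t)+L_2(2t)-2L_1(t)L_2(t)\big)\,t^{-3/2}\,dt\label{det}\\
&\le\int_0^\infty\big(2L(2t)-2L(t)^2\big)\,t^{-3/2}\,dt-J_1-J_2,\label{J}
\end{align}
where, after a change of variables in the term $D_j(2t)$,
$$
J_j=\int_0^\infty D_j(t)\left(\sqrt2-2L(t)\right)t^{-3/2}\,dt .
$$
The integral in \eqref{J} is $\sqrt{2\pi}$ times the energy distance between standard normal distributions on two orthogonal lines through the origin. This distance is $\sqrt{2\pi}-4/\sqrt\pi$, and dividing it by $2/\sqrt\pi$ gives $\pi/\sqrt2-2$. It remains to show that $J_j\ge0$.

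If $z_j=0$, then $J_j=0$. Otherwise let $\eta=z_j(1)/2\in(0,1/2)$, $k=2t^2/(1+t)$ and $\psi(y)=1-(1+y)^{-1/2}$. Then $D_j(t)=L(t)\,\psi(z_j(t)/(1+t))$. Both $\psi(y)$ and $\psi(y)(1+y)/y=1/(1+(1+y)^{-1/2})$ are increasing in $y$. For $t\ge1$ we have $k\ge1$ and $z_j(t)\ge z_j(1)t^2$, and therefore
$$
\frac{D_j(t)}{L(t)\psi(\eta)}\ge\frac{\psi(\eta k)}{\psi(\eta)}\ge\frac{k(1+\eta)}{1+\eta k}\ge\frac{3k}{2+k}=\frac{3t^2}{1+t+t^2}\ge\left(\frac{2t}{1+t}\right)^{3/2}.
$$
The last step follows from
$$
9t(1+t)^3-8(1+t+t^2)^2=(t-1)(t^3+12t^2+15t+8).
$$
For $t\le1$ we have $k\le 1$ and $z_j(t)\le z_j(1)t^2$, and all four inequalities are reversed. As $\sqrt2-2L(t)$ has the sign of $t-1$, we conclude that
$$
J_j\ge2^{3/2}\psi(\eta)\int_0^\infty\left(\frac{\sqrt2}{(1+t)^2}-\frac2{(1+t)^{5/2}}\right)dt=2^{3/2}\psi(\eta)\left(\sqrt2-\frac43\right)>0 .
$$

This proves the bound. It also shows that equality requires $\Sigma_1=\bsu\bsu^\top$ and $\Sigma_2=\bsv\bsv^\top$ for unit vectors $\bsu,\bsv$. In that case only \eqref{det} can be strict. Since $\det(I+t\Sigma_1+t\Sigma_2)=(1+t)^2-t^2\langle\bsu,\bsv\rangle^2$, it is an equality exactly when $\langle\bsu,\bsv\rangle=0$. The vectors at the end of the proof of Theorem \ref{thm-main} give such a pair with equal marginals.
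\end{proof}

In particular, an independent forecast of a perfectly correlated normal vector is not the worst case.

\subsection{Lower bound on $ES(F,\bsy)$}

We now compare $ES(F,\bsy)$ with the marginal scores $ES(F_i,y_i)$. Let
$$
m(u,v)=\frac{|u|+|v|-|u-v|}2=\begin{cases}\min(|u|,|v|),&uv>0,\\0,&uv\le0,\end{cases}
$$
so that $ES(F_i,0)=\E\,m(X_i,\tilde X_i)$. The comparison comes from a pointwise inequality with a remainder whose expectation is nonnegative. The remainder involves the kernel
$$
K(r,s)=\frac{4(r+s)}{3r^2+2rs+3s^2},\qquad r,s>0 .
$$
We use the convention $\sgn(0)=1$.

\begin{lemma}\label{lem-pointwise}
Let $\bsc\in[0,\infty)^d$ with $\|\bsc\|_2^2=1/3$, and define $\phi:\R^d\to\R^d$ by $\phi_i(\bsx)=x_i-c_i\|\bsx\|_2\sgn(x_i)$. If $r=\|\bsx\|_2>0$ and $s=\|\bsz\|_2>0$, then
$$
2\sum_{i=1}^dc_i\,m(x_i,z_i)+K(r,s)\,\langle\phi(\bsx),\phi(\bsz)\rangle\le r+s-\|\bsx-\bsz\|_2 .
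$$
\end{lemma}

\begin{proof}
Write $K=K(r,s)$ and $\delta=(s-r)/(r+s)$. The definition of $K$ gives
\begin{equation}\label{Kid}
K(r+s)\left(1+\frac{\delta^2}2\right)=2,\qquad\frac2{3K}=\frac{r+s}2-\frac{2rs}{3(r+s)} .
\end{equation}
We claim that for each $i$,
\begin{equation}\label{scalar}
2c_i\,m(x_i,z_i)+K\phi_i(\bsx)\phi_i(\bsz)\le\frac{2rs}{r+s}\,c_i^2+\frac K8\left(\frac sr\,x_i^2+\frac rs\,z_i^2\right)+\frac{3K}4\,x_iz_i .
\end{equation}
Put $u=|x_i|$, $v=|z_i|$ and $c=c_i$. By \eqref{Kid}, the first term on the right equals $Krsc^2(1+\delta^2/2)$.

If $\sgn(x_i)=\sgn(z_i)$, the right side of \eqref{scalar} minus the left side is
$$
K\left(\frac{rsc^2\delta^2}2+\frac{(su-rv)^2}{8rs}+c\,(su+rv)\right)-2c\min(u,v).
$$
By the inequality of arithmetic and geometric means, the first two terms in the parentheses add up to at least $c\delta(su-rv)/2$. The whole expression is therefore at least
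$$
Kc\left(s\Big(1+\frac\delta2\Big)u+r\Big(1-\frac\delta2\Big)v\right)-2c\min(u,v).
$$
Inside the parentheses, the coefficients of $u$ and $v$ are positive and their sum is $(r+s)(1+\delta^2/2)=2/K$. So the expression is nonnegative.

If $\sgn(x_i)\ne\sgn(z_i)$, then $m(x_i,z_i)=0$ and the difference of the two sides is
$$
K\left(\frac{rsc^2\delta^2}2+\frac{(su+rv-4rsc)^2}{8rs}\right)\ge0 .
$$
This proves \eqref{scalar}.

Now let $D=\|\bsx-\bsz\|_2$, so that $2\langle\bsx,\bsz\rangle=r^2+s^2-D^2$. The sum over $i$ of the right sides of \eqref{scalar} is
\begin{align*}
\frac{2rs}{3(r+s)}+\frac K8\left(3r^2+2rs+3s^2\right)-\frac{3K}8D^2
&=r+s-\frac2{3K}-\frac{3K}8D^2\\
&\le r+s-D .
\end{align*}
Here we used \eqref{Kid} and once more the inequality of arithmetic and geometric means.
\end{proof}

\begin{theorem}\label{thm-crps}
For every distribution $F$ on $\R^d$ with finite mean and every $\bsy\in\R^d$,
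$$
ES(F,\bsy)\ge\frac1{\sqrt3}\left(\sum_{i=1}^dES(F_i,y_i)^2\right)^{1/2}.
$$
No larger constant is valid in all dimensions, even for $\bsy=\bszero$ and independent, identically distributed components.
\end{theorem}

\begin{proof}
By translation we may assume $\bsy=\bszero$. Let $R=\|\bsX\|_2$ and $\tilde R=\|\tilde\bsX\|_2$, and take $\bsc$ and $\phi$ as in Lemma \ref{lem-pointwise}. Put $T=K(R,\tilde R)\langle\phi(\bsX),\phi(\tilde\bsX)\rangle$ if $R\tilde R>0$, and $T=0$ otherwise. Then
\begin{equation}\label{T}
2\sum_{i=1}^dc_i\,m(X_i,\tilde X_i)+T\le R+\tilde R-\|\bsX-\tilde\bsX\|_2 ,
\end{equation}
because both sides vanish if $R\tilde R=0$. From $K(r,s)\le2/(r+s)$ and $\|\phi(\bsx)\|_2\le2\|\bsx\|_2$ we get $|T|\le8R$, so $T$ is integrable. Expanding a geometric series gives
$$
K(r,s)=\sum_{n=0}^\infty\left(\frac43\right)^{n+1}\frac{(rs)^n}{(r+s)^{2n+1}}=\sum_{n=0}^\infty\frac{(4/3)^{n+1}}{(2n)!}\int_0^\infty t^{2n}\,r^ne^{-tr}\,s^ne^{-ts}\,dt .
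$$
All terms are positive and $\phi(\bszero)=\bszero$, so Fubini's theorem yields
$$
\E\,T=\sum_{n=0}^\infty\frac{(4/3)^{n+1}}{(2n)!}\int_0^\infty t^{2n}\left\|\E\left(R^ne^{-tR}\phi(\bsX)\right)\right\|_2^2dt\ge0 .
$$
Taking expectations in \eqref{T}, we find $\sum_ic_i\,ES(F_i,0)\le ES(F,\bszero)$. The marginal scores are nonnegative, and maximizing over $\bsc$ proves the inequality.

For optimality let $X_i=2\sqrt3\,\varepsilon_i-1$, where the $\varepsilon_i\in\{-1,1\}$ are independent with $\E\,\varepsilon_i=1/\sqrt3$. Then
$$
\E X_i^2=9,\quad\E(X_i-\tilde X_i)^2=16,\quad\E|X_i|=\frac5{\sqrt3},\quad\E|X_i-\tilde X_i|=\frac4{\sqrt3}.
$$
Thus $ES(F_i,0)=\sqrt3$, and the lower bound equals $\sqrt d$. By the law of large numbers and bounded convergence, $ES(F,\bszero)/\sqrt d\to3-4/2=1$ as $d\to\infty$.
\end{proof}

\cite{bernard2020} observed that the comonotone copula does not minimize the energy score at $\bsy=\bszero$. Theorem \ref{thm-crps} determines how far from minimal comonotonicity can be in such a situation.

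\begin{corollary}
Let $F_1=\ldots=F_d$ have finite mean, and let $\bsy=t\bsone$ with $t\in\R$. Then
$$
\frac1{\sqrt3}\,ES(F^+,\bsy)\le\inf_{F\in\FF}ES(F,\bsy)\le ES(F^+,\bsy).
$$
The factor $1/\sqrt3$ is the best one that holds for all $d$, $F_1$ and $t$.
\end{corollary}

\begin{proof}
Under $F^+$ all components coincide, so $ES(F^+,\bsy)=\sqrt d\,ES(F_1,t)$. Both claims now follow from Theorem \ref{thm-crps}.
\end{proof}

\section{Conclusions\label{S4}}

For two distributions with the same marginals and finite moments of order $\beta\in(0,2)$, nonnegativity of the energy distance and Theorem \ref{thm-main} together give
$$
2^{\beta/2}S_\beta(F,G)\le S_\beta(F,F)+S_\beta(G,G)\le2S_\beta(F,G),
$$
and both constants are optimal for every $d\ge2$. Relative to the joint spread of forecast and truth, the reaction of the energy score to a wrong copula is therefore bounded for all marginals and dimensions. Relative to the score of the correct forecast it is not. For $\beta=1$ the loss is at most $\pi/\sqrt2-2$ for normal distributions, but it can be of order $\sqrt d$ when rare events occur together. Experience with normal models thus does not carry over to all forecasting problems.

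Several questions remain. Theorem \ref{thm-loss} determines $\Delta_\beta^*(d)$ exactly only for $d=2$. For $\beta=1$ and $3\le d\le6$ its lower bound is smaller than $\Delta^*(2)$, so it is not exact there, and we do not know whether Example \ref{ex-rare} is extremal for large $d$. Theorems \ref{thm-normal} and \ref{thm-crps} are proved only for $\beta=1$. Finally, the constants in Theorems \ref{thm-main} and \ref{thm-crps} are optimal over all marginals and can be improved for particular ones, as \eqref{BM} shows for Theorem \ref{thm-main} in the uniform case. In particular, we do not identify the copula that minimizes $ES(F,\bsy)$ in a given Fr\'echet class.

\end{document}
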